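# Consistency of the data driven extreme value distribution: Gumbel rigidity, the optimal bandwidth and the role of the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all base distributions for which the data driven extreme value distribution (DDEVD) estimator, with equal blocks and a common bandwidth, can be consistent. For the standard kernels, no bandwidth selector succeeds outside the Gumbel domain of attraction, and a successful bandwidth must be asymptotic to an explicit constant times the Gumbel scale. We give the exact converse and show how far transformations, heavy tailed kernels and bandwidth matrices lift this restriction.

**Contents.** 1 Introduction · 2 Rigidity, consistency and the optimal bandwidth · 3 Transformations and other remedies · 4 Examples · 5 Conclusion · Appendices A–E

## 1 Introduction

Design values in hydrology and engineering are quantiles of the largest observation in a block, for instance a year. If a block consists of $n$ independent observations with cumulative distribution function (CDF) $F_X$, its maximum has the CDF $F_X^n$. Classical extreme value theory replaces this function by a generalized extreme value distribution, whose shape is governed by the extreme value index $\gamma$ [8]. The metastatistical approach [10] fits a parametric model within each block and averages the $n$-th powers of the fits. Both methods commit to a family of shapes.

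Sandbichler and Hell [16] introduced the DDEVD to avoid this commitment. It averages the $n$-th powers of blockwise kernel CDFs. They expand its mean integrated squared error (MISE) in the bandwidth and study the minimizer of the quadratic approximation. In [17] they apply it to rainfall and grain sizes, with estimated indices of both signs. Their expansion contains a bias term of order zero in the bandwidth, which persists as the blocks become longer and more numerous. Only the smoothing can cancel it. This suggests a question that is not treated there: *for which base distributions does any bandwidth make the DDEVD converge to its target?*

The closest earlier results concern a single sample. Each summand of the DDEVD is a smoothed bootstrap distribution of a maximum, with resample size equal to the sample size. Without smoothing this bootstrap fails [2, 1], and it is consistent only when the resample size is of smaller order than the sample size [7]. Moriyama [12] obtains rates and optimal bandwidths for powers of a kernel CDF, again for exponents of smaller order than the sample size. These results do not decide our question. Averaging over blocks removes the randomness of the bootstrap limit and leaves a bias that depends on the bandwidth.

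We show that this bias can be cancelled only if $F_X^n$ is close to a Gumbel law. No regularity of $F_X$ is assumed, and membership in a domain of attraction is a conclusion. The result covers every data driven choice of a common bandwidth, even if accuracy is required only in the upper tail. For compactly supported kernels, consistency is attainable exactly on the Gumbel domain. For the Gaussian kernel there is one more necessary and sufficient condition, which cuts through the lognormal family.

The proof leads to a convolution equation solved by Deny [5]. Exponential intensities are singled out in a similar way in the theory of independent and competing particle systems [9, 15], from which we take this idea. The conclusion is also related in spirit to the Mercerian theorems of regular variation [3, Chapter 5]. Here the equation holds only approximately and on a moving window, so the main task is to control the kernel mass that arrives from the bulk of the distribution.

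The setting is fixed below. Section 2 states the main results, Section 3 examines three remedies, Section 4 gives examples and Section 5 concludes. The longer proofs are in the appendices.

### 1.1 Problem Statement

We observe i.i.d. variables $X_{ij}\sim F_X$ in $m$ blocks of size $n$, and the target is $F=F_X^n$. Limits are taken as $n\to\infty$, with $m=m_n\to\infty$ at an arbitrary speed. For any CDF $G$ we write $\bar G=1-G$.

**Definition 1.1 (Kernels).** A *kernel* is an absolutely continuous CDF $K$ with $K(0)<1$. It is *light* if for some $u_0\ge0$ one of the following holds:

- $\bar K(u_0)=0$, in which case we call $K$ *right-bounded*;
- $\bar K$ is positive and log-concave on $[u_0,\infty)$.

For a light kernel we set $\beta_K=\lim_{u\to\infty}-u^{-1}\log\bar K(u)\in(0,\infty]$.

The Gaussian, logistic, Laplace, uniform and Epanechnikov kernels are all light.

**Definition 1.2 (DDEVD Estimator [16]).** For a matrix $h=(h_{ij})$ of positive bandwidths,
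$$\hat F_h(y)=\frac1m\sum_{i=1}^m\Bigg(\frac1n\sum_{j=1}^nK\Big(\frac{y-X_{ij}}{h_{ij}}\Big)\Bigg)^n .$$

Unless a matrix is mentioned, all entries equal one number $h>0$. For equal blocks this is the form of the optimal bandwidth in [16, Theorem 2.2], because there the vector $\mathbf c$ is constant and constant vectors are eigenvectors of $\mathbf Q$. A *selector* is any positive measurable function $\hat h$ of the data. It may also depend on $F_X$.

**Definition 1.3 (Error Criteria).** For $q\in[0,1)$ let $\|g\|_q=\sup\{|g(y)|:F(y)\ge q\}$. A selector is *$q$-consistent* if $\|\hat F_{\hat h}-F\|_q\to0$ in probability, and *consistent* if this holds for $q=0$. For $q\in(0,1)$,
$$\mathrm{MISE}_q(\hat h)=\mathbb E\int_{F^{-1}(q)}^\infty(\hat F_{\hat h}-F)^2\,dy .$$

The lower limit $F_X^{-1}(q)$ is also used in [16]. Our statements hold for both conventions.

We write $F_X\in D(G_\gamma)$ if $F_X^n(b_n+a_nx)\to G_\gamma(x)=\exp(-(1+\gamma x)_+^{-1/\gamma})$ for some $a_n>0$ and $b_n$, where $G_0(x)=\exp(-e^{-x})$. Two classical facts are used throughout. Convergence of CDFs to a continuous CDF is uniform. By the convergence of types theorem, a non-degenerate limit is unique up to location and scale, and a given limit determines $a_n$ up to asymptotic equivalence.

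The kernel enters our results through
$$\nu(du)=e^{-\bar K(u)}\,dK(u),\qquad \psi(u)=\nu((u,\infty))=1-e^{-\bar K(u)},\qquad \theta(\lambda)=\int e^{\lambda u}\,\nu(du).$$
The measure $\nu$ has total mass $p=1-e^{-1}$ and satisfies $e^{-1}dK\le d\nu\le dK$.

**Lemma 1.4 (Kernel Constant).** *For a light kernel, the equation $\theta(\lambda)=1$ has exactly one positive solution $\lambda_K$. Moreover $\lambda_K<\beta_K$, and $\theta>1$ on $(\lambda_K,\infty)$.*

*Proof.* The function $\theta$ is convex, it is finite and continuous on $[0,\beta_K)$, and $\theta(0)=p<1$. It suffices to show that $\theta(\lambda)\to\infty$ as $\lambda\uparrow\beta_K$. If $\beta_K=\infty$, this follows from $\psi(0)>0$. Otherwise it follows from the bound $\bar K(u)\ge ce^{-\beta_Ku}$ for $u\ge u_0$, which holds by log-concavity. ∎

## 2 Rigidity, consistency and the optimal bandwidth

We first replace the estimator by a deterministic function, simultaneously for all bandwidths. Define
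$$S_h(y)=\mathbb E\,\psi\Big(\frac{y-X}{h}\Big)=\int\bar F_X(y-hu)\,\nu(du),$$
$$H_{n,h}=e^{-nS_h},\qquad \Delta_{n,q}(h)=\|H_{n,h}-F\|_q .$$
By monotonicity of $\bar F_X$,
$$S_h(y)\ge\psi(v)\,\bar F_X(y-hv)\qquad\text{for all }v.\tag{1}$$

**Theorem 2.1 (Deterministic Equivalent).** *For every kernel, every $F_X$ and all $m,n,q$, we have $|\mathbb E\hat F_h-H_{n,h}|\le2/n$ and*
$$\mathbb E\sup_{h>0}\Big|\,\|\hat F_h-F\|_q-\Delta_{n,q}(h)\Big|\le 5m^{-1/4}+\frac2n .$$

*Proof.* See Appendix A. ∎

Consider a level with $n\bar F_X(y)=z$. The target is about $e^{-z}$, while the unsmoothed estimator has mean about $e^{-pz}$. Without smoothing, a 100-year event is therefore reported as a 158-year event. The normal approximation in [16, Appendix A] gives $e^{-z/2}$ for this mean, but the number of exceedances at such a level is asymptotically Poisson. We do not use the expansions of [16].

Smoothing has to restore the missing fraction $1/e$ of the tail at all relevant levels at once. This determines the shape of the target.

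**Theorem 2.2 (Gumbel Rigidity).** *Let $K$ be light and $\varepsilon>0$. There is $\delta=\delta(K,\varepsilon)>0$ such that for every CDF $F_X$, every $n\ge1/\delta$ and every $h>0$,*
$$\Delta_{n,0}(h)\le\delta\quad\Longrightarrow\quad\inf_{b\in\mathbb R}\,\sup_y\Big|F_X^n(y)-G_0\Big(\lambda_K\frac{y-b}{h}\Big)\Big|\le\varepsilon .$$

*Proof.* See Appendix B. ∎

Thus, for large $m$ and $n$, the DDEVD can be accurate only where a two-parameter Gumbel model is accurate as well. The bandwidth plays the part of the scale parameter.

### 2.1 Characterization of Consistency

The converse needs one more quantity, since a kernel with unbounded support can carry mass from the bulk into the tail. For $F_X\in D(G_0)$, fix normalizing constants and let
$$z_n(x)=n\bar F_X(b_n+a_nx),$$
so that $z_n(x)\to e^{-x}$ locally uniformly. Define
$$\lambda^*=\sup\Big\{\mu\ge0:\ \limsup_{n\to\infty}\,\sup_{v\ge0}\,z_n(-\mu v)\bar K(v)<\infty\Big\}.\tag{2}$$
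For a right-bounded kernel, $\lambda^*=\infty$.

**Theorem 2.3 (Consistency).** *Let $K$ be light, let $F_X$ be any CDF and let $q\in[0,1)$. The following are equivalent.*

*(a) Some selector is $q$-consistent.*

*(b) Some deterministic bandwidth sequence is consistent.*

*(c) $F_X\in D(G_0)$ and $\lambda^*\ge\lambda_K$.*

*In addition:*

*(i) Every $q$-consistent selector satisfies $\hat h/a_n\to\lambda_K$ in probability.*

*(ii) If $F_X\in D(G_0)$ and $\lambda^*>\lambda_K$, every selector with $\hat h/a_n\to\lambda_K$ in probability is consistent.*

*(iii) If $F_X\in D(G_\gamma)$ with $\gamma\ne0$, there is $c=c(K,\gamma,q)>0$ such that $\mathbb P(\inf_h\|\hat F_h-F\|_q>c)\to1$.*

*Proof.* See Appendix C. ∎

The growth of $m$ plays no role. In particular, (iii) applies inside the region $m<Cn^{1+\gamma/2}$ considered in [16].

### 2.2 Optimal Bandwidth Selection

The constant $\lambda_K$ also governs the exact MISE.

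**Theorem 2.4 (Optimal Bandwidth).** *Let $K$ be light, $F_X\in D(G_\gamma)$ and $q\in(0,1)$.*

*(i) If $\gamma=0$ and $\lambda^*\ge\lambda_K$, then $\inf_h\mathrm{MISE}_q(h)=o(a_n)$. Every sequence $h_n$ that attains this infimum up to a bounded factor satisfies*
$$h_n\sim\lambda_K\,a_n .$$

*(ii) If $\gamma\ne0$, every selector satisfies $\liminf_n\mathrm{MISE}_q(\hat h)/a_n>0$.*

*Proof.* See Appendix D. ∎

To first order, the optimal bandwidth depends neither on $m$ nor on $q$. It stays comparable to the spread of the block maximum, and no rescaling of the data changes this ratio.

Consistency does not require knowledge of $F_X$. Let $\tilde F$ be the empirical CDF of the block maxima, and let $\hat h$ minimize $\|\hat F_h-\tilde F\|_0$ up to $1/m$. Then
$$\|\hat F_{\hat h}-F\|_0\le\inf_h\|\hat F_h-F\|_0+2\|\tilde F-F\|_0+1/m,$$
so this selector is consistent whenever any selector is.

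## 3 Transformations and other remedies

The framework of [16] leaves three further choices: the scale of the data, the tail of the kernel and the entries of the bandwidth matrix.

### 3.1 Box–Cox transformations

In [16, Section 3] it is recommended, on qualitative grounds, to fit the DDEVD to transformed data and to transform back. Let $T_\tau(y)=(y^\tau-1)/\tau$ and $T_0=\log$. For heavy tails exactly one of these transformations works.

**Theorem 3.1 (Only the Logarithm).** *Let $K$ be light, $X>0$ and $F_X\in D(G_\gamma)$ with $\gamma>0$. For fixed $\tau\in\mathbb R$, the back-transformed estimator is consistent if and only if $\tau=0$ and the bandwidth on the logarithmic scale tends to $\lambda_K\gamma$ in probability.*

*Proof.* The uniform error is the same on both scales. Indeed, outside the range of $T_\tau$ the target is $0$ or $1$, and by monotonicity the error there is at most its limit at the boundary.

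Since $\bar F_X$ is regularly varying with index $-1/\gamma$, the variable $T_\tau(X)$ has extreme value index $\tau\gamma$; compare [18]. Theorem 2.3(iii) excludes $\tau\ne0$.

For $\tau=0$ we may take $a_n=\gamma$. Potter's bounds [3, Theorem 1.5.6], together with $\bar F_X\le1$, give $z_n(-t)\le C_\varepsilon e^{(1+\varepsilon)t}$ for all $t\ge0$ and large $n$. Hence $\lambda^*\ge\beta_K>\lambda_K$, and Theorem 2.3(i) and (ii) apply. ∎

This supports the use of the logarithm for rainfall in [17]. It also supplies the bandwidth $\lambda_K\hat\gamma$, where $\hat\gamma$ is any positive consistent estimator of the index.

### 3.2 Heavy tailed kernels

On the original scale, a heavy tail can be estimated only with a kernel that already has the correct index.

**Theorem 3.2 (Matching Tails).** *Let $F_X\in D(G_\gamma)$ with $\gamma>0$, and let $K$ be any kernel. A consistent selector exists if and only if $K\in D(G_\gamma)$.*

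*Proof.* See Appendix E. ∎

### 3.3 Bandwidth matrices

For equal blocks, the optimum of the quadratic approximation in [16] is a constant matrix. For the exact uniform error, non-constant matrices can make the difference between inconsistency and consistency.

**Theorem 3.3 (Bandwidth Matrices).** *Let $F_X\in D(G_\gamma)$.*

*(i) If $\gamma>0$ and $K$ is light, there are deterministic bandwidth matrices with $\mathbb E\|\hat F_h-F\|_0\to0$.*

*(ii) If $\gamma<0$ and $q\in[0,1)$, there is $c=c(F_X,q)>0$ such that, for all large $n$, we have $\mathbb E\|\hat F_h-F\|_q\ge c$ for every $m$, every kernel and every deterministic bandwidth matrix.*

*Proof.* See Appendix E. ∎

For a right-bounded kernel and $F_X\in D(G_\gamma)$, consistent deterministic matrices therefore exist exactly when $\gamma\ge0$. The matrices in (i) depend on $F_X$, and their entries imitate its tail.

## 4 Examples

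In this section $K=\Phi$ is the Gaussian kernel. Numerical quadrature gives $\lambda_\Phi\approx0.735$. This value is not used in any proof.

### 4.1 Weibull Base Distribution – Consistency at a Logarithmic Rate

Let $\bar F_X(y)=e^{-y^w}$ for $y>0$, the usual model in the metastatistical approach. Set $L=\log n$, $b_n=L^{1/w}$ and $a_n=b_n/(wL)$. Then
$$z_n(x)=\exp\Big(L-L\big(1+\tfrac{x}{wL}\big)_+^w\Big)\le e^{\max(1,1/w)|x|}.$$
Hence $\lambda^*=\infty$, and the optimal bandwidth is
$$h_n\sim\frac{\lambda_\Phi}{w}(\log n)^{1/w-1}.$$
It tends to a constant for exponential data and to infinity for $w<1$.

**Proposition 4.1.** *If $w\ne1$, there is $c>0$ such that $\|\mathbb E\hat F_h-F\|_0\ge c/\log n$ for all large $n$, all $m$ and all $h$.*

*Proof.* Otherwise Theorem 2.1 gives $\Delta_{n,0}(h_n)=o(1/L)$ along a subsequence. Along it, $\lambda_n=h_n/a_n\to\lambda_\Phi$ by Theorem 2.2 and convergence of types. Also, the ratio $nS_{h_n}(b_n+a_nx)/z_n(x)$ equals $1+o(1/L)$ for each $x$.

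Let $\kappa=(w-1)/(2w)$. Then $L(z_n(x)-e^{-x})\to-\kappa x^2e^{-x}$ locally uniformly. The left side is bounded in absolute value by $Ce^{C|x|}$: use Taylor's formula if $x^2\le L$, and the bound on $z_n$ above if $L<x^2$. Dominated convergence yields
$$nS_{h_n}(b_n+a_nx)=e^{-x}\Big(\theta(\lambda_n)-\frac\kappa L\int(x-\lambda_\Phi u)^2e^{\lambda_\Phi u}\,\nu(du)+o(1/L)\Big).$$
So the ratio equals $d_n+2\kappa\lambda_\Phi\theta'(\lambda_\Phi)\,x/L+o(1/L)$, where $d_n$ does not depend on $x$. By convexity $\theta'(\lambda_\Phi)>0$. Comparing $x=0$ and $x=1$ gives a contradiction. ∎

### 4.2 Lognormal Base Distribution – A Sharp Threshold

Every lognormal law lies in the Gumbel domain, but the second condition in Theorem 2.3(c) can fail.

**Proposition 4.2.** *Let $\log X\sim\mathcal N(0,\sigma^2)$. A consistent selector for the untransformed data exists if and only if $\sigma\le1/\lambda_\Phi\approx1.36$.*

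*Proof.* We show that $\lambda^*=1/\sigma$. Define $\zeta=\zeta_n$ by $\bar\Phi(\zeta)=1/n$, and take $b_n=e^{\sigma\zeta}$ and $a_n=\sigma b_n/\zeta$. With $r=\mu\sigma$,
$$z_n(-\mu v)=n\bar\Phi\big(\zeta+\sigma^{-1}\log(1-rv/\zeta)\big)\qquad\text{for }v<\zeta/r,$$
and $z_n(-\mu v)=n$ for $v\ge\zeta/r$.

If $r>1$, the choice $v=\zeta/r$ in (2) gives $\bar\Phi(\zeta/r)/\bar\Phi(\zeta)\to\infty$.

Let $r<1$. For $v\ge\zeta$, the product in (2) is at most $n\bar\Phi(\zeta)=1$. For $0\le v\le\zeta$ we have $-\log(1-rv/\zeta)\le rv/((1-r)\zeta)$. Once $\zeta\ge1$, the normal hazard rate is at most $2\zeta$ on $(-\infty,\zeta]$. Hence $z_n(-\mu v)\le e^{2\mu v/(1-r)}$, and the product with $\bar\Phi(v)$ is bounded. ∎

## 5 Conclusion

We have characterized the base distributions that the DDEVD can estimate consistently with a light kernel and a common bandwidth. They all lie in the Gumbel domain, and for right-bounded kernels they fill it. The bandwidth has to cancel a bias of order one, which fixes it at $\lambda_Ka_n$.

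A positive index can be handled by the logarithm, by a kernel with the same index, or by a suitable bandwidth matrix. For a negative index, no kernel and no deterministic matrix helps. These statements concern many long blocks. They do not rule out good performance on short records, where variance may dominate.

### 5.1 Open problems and future work

**Quantitative rigidity.** Theorem 2.2 is proved by compactness. We do not know how $\delta$ depends on $\varepsilon$, nor the best constant in Theorem 2.3(iii).

**Data driven matrices.** Theorem 3.3 treats deterministic matrices. Bandwidths that depend on the individual observations might also reach negative indices.

**Unequal and dependent blocks.** We have not treated unequal block sizes with separate bandwidths, or clustering of extremes within blocks.

## Appendix A. Proof of Theorem 2.1

### A.1 The mean

We use the elementary bound
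$$0\le e^{-s}-(1-s/n)^n\le 1/n\qquad(0\le s\le n).\tag{3}$$
Let $Y_i(h,y)=\exp\big(-\sum_j\bar K((y-X_{ij})/h)\big)$. By (3), $\hat F_h(y)$ is within $1/n$ of $m^{-1}\sum_iY_i$. By independence, $\mathbb EY_i=(1-S_h(y))^n$, which is within $1/n$ of $H_{n,h}(y)$. This proves the first claim.

### A.2 Uniformity in the bandwidth

Fix $y$ and write $Y_i=P_iQ_i$, where $P_i$ collects the factors with $X_{ij}\le y$ and $Q_i$ the others. As functions of $h$, $P_i$ is non-increasing and $Q_i$ is non-decreasing. So
$$Y_i=P_i-P_i(1-Q_i)$$
is a difference of two continuous non-increasing functions with values in $[0,1]$.

Let $R_1,\dots,R_m$ be i.i.d. random functions of this kind. Take independent uniform variables $U_i$ and set $Z_i=\sup\{h:R_i(h)>U_i\}\in[0,\infty]$. Then $R_i(h)=\mathbb P(Z_i>h\mid R_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], the uniform error of the empirical CDF of the $Z_i$ exceeds $t$ with probability at most $2e^{-2mt^2}$. Integrating over $t$ and applying Jensen's inequality gives
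$$\mathbb E\sup_h\Big|\frac1m\sum_iR_i(h)-\mathbb ER_1(h)\Big|\le\sqrt{\frac{\pi}{2m}}.$$
Consequently,
$$\mathbb E\sup_h\Big|\frac1m\sum_iY_i(h,y)-\mathbb EY_1(h,y)\Big|\le\frac3{\sqrt m}.\tag{4}$$

### A.3 Passage to the supremum norm

Let $J=\lfloor m^{1/4}\rfloor$ and $y_l=F^{-1}(q+l(1-q)/J)$ for $0\le l<J$. If $q=0$, then $y_0=-\infty$ and this point is left out below. For a continuous non-decreasing $G:\mathbb R\to[0,1]$, let $d(G)$ be the maximum of $0$, the numbers $|G(y_l)-F(y_l)|$ and, for $y_l>y_0$, the numbers $|G(y_l)-F(y_l-)|$.

On each interval $[y_l,y_{l+1})$, and beyond the last point, $F$ varies by at most $1/J$. Monotonicity and continuity of $G$ give
$$d(G)\le\|G-F\|_q\le d(G)+1/J.$$
We apply this to $\hat F_h$ and to $H_{n,h}$ and obtain
$$\big|\,\|\hat F_h-F\|_q-\Delta_{n,q}(h)\big|\le\max_l|\hat F_h(y_l)-H_{n,h}(y_l)|+1/J .$$
The points $y_l$ do not depend on $h$. By A.1 and (4), the expected supremum over $h$ is at most $3J/\sqrt m+2/n+1/J\le5m^{-1/4}+2/n$. ∎

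## Appendix B. Proof of Theorem 2.2

### B.1 Deny's theorem and the limit function

We write $(f*\nu)(x)=\int f(x-u)\,\nu(du)$ and use the following result.

**Theorem B.1 (Deny [5]; see also [14]).** *Let $\nu\ne0$ be a finite absolutely continuous measure on $\mathbb R$. Let $f\ge0$ be locally integrable with $f=f*\nu$ almost everywhere. Then $f$ agrees almost everywhere with a non-negative linear combination of the functions $e^{-sx}$, where $s$ runs over the at most two real solutions of $\int e^{su}\nu(du)=1$.*

Suppose that Theorem 2.2 fails for some $\varepsilon$. Then there are base distributions $F_k$, block sizes $n_k\to\infty$ and bandwidths $h_k$ that violate its conclusion, although $\Delta_{n_k,0}(h_k)\to0$. The function $S_{h_k}$ built from $F_k$ decreases continuously from $p$ to $0$, so for large $k$ we can choose $b_k$ with $n_kS_{h_k}(b_k)=1$. In this appendix we set
$$z_k(x)=n_k\bar F_k(b_k+h_kx),\qquad r_k(x)=(z_k*\nu)(x)=n_kS_{h_k}(b_k+h_kx).$$
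Then $r_k(0)=1$, and $\sup_x|e^{-z_k}-e^{-r_k}|\to0$ by (3).

By Helly's theorem we may assume that $z_k$ converges at every point to a non-increasing function $z:\mathbb R\to[0,\infty]$. Then $r_k\to z$ as well, and $z(0)=1$. Fatou's lemma gives
$$z*\nu\le z.\tag{5}$$
Choose $d>0$ with $\psi(d)>0$. By (5) and monotonicity, $\psi(d)z(x-d)\le z(x)$. Hence $z$ is finite everywhere.

### B.2 A growth bound

Fix $\beta\in(\lambda_K,\beta_K)$. We claim that
$$\liminf_{t\to\infty}e^{-\beta t}z(-t)=0.\tag{6}$$
Otherwise there is $c>0$ with $z(-t)\ge ce^{\beta t}$ for all $t\ge0$. Iterating (5) $j$ times, and using that $\nu^{*j}$ has mass at most one, we get
$$1=z(0)\ge c\int_{[0,\infty)}e^{\beta u}\,\nu^{*j}(du)\ge c\,\big(\theta(\beta)^j-1\big).$$
This is impossible for large $j$, since $\theta(\beta)>1$.

### B.3 No mass is lost in the limit

We now prove equality in (5). Fix $x$. For $u\le A$ we have $z_k(x-u)\le z_k(x-A)$, which is bounded in $k$. So for every $A$,
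$$\int_{u\le A}z_k(x-u)\,\nu(du)\to\int_{u\le A}z(x-u)\,\nu(du).\tag{7}$$
If $K$ is right-bounded, the choice $A=u_0$ gives $z=z*\nu$.

Otherwise, the slope of the convex function $-\log\bar K$ increases to $\beta_K>\beta$. Hence there is $u_1$ such that
$$\bar K(s)\le e^{-\beta t}\bar K(s-t)\qquad\text{whenever }t\ge0\text{ and }s\ge u_1+t.$$
Fix $t>0$, let $A=u_1+t$ and put $\varphi(u)=z_k(x-u)\mathbf 1\{u>A\}$. This function is non-decreasing, so each set $\{\varphi>c\}$ with $c>0$ is empty or a half-line in $(A,\infty)$. We apply the last inequality to these half-lines and integrate over $c$:
$$\int\varphi\,d\nu\le\int\varphi\,dK\le e^{-\beta t}\int\varphi(u+t)\,dK(u)\le e^{1-\beta t}\,r_k(x-t).$$
Together with (7) and $r_k\to z$, this yields
$$z(x)\le(z*\nu)(x)+e^{1-\beta t}z(x-t).$$
By (6), the last term tends to zero along a sequence $t\to\infty$. Hence $z=z*\nu$.

### B.4 Identification of the limit

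The real solutions of $\theta(s)=1$ are $\lambda_K$ and possibly one negative number. Since $z$ is bounded on $[0,\infty)$, the negative solution does not contribute in Theorem B.1. So $z(x)=ce^{-\lambda_Kx}$ almost everywhere. By monotonicity this holds everywhere, and $c=z(0)=1$.

By (3), $F_k^{n_k}(b_k+h_kx)\to G_0(\lambda_Kx)$, and the convergence is uniform. This contradicts the choice of the sequence. ∎

## Appendix C. Proof of Theorem 2.3

### C.1 Two lemmas

A bandwidth that works in the upper tail also works on the whole line for longer blocks.

**Lemma C.1.** *Let $\rho=((1+q)/2)^{\psi(0)}<1$. For integers $N\ge n\ge2/(1-q)$ and $s=N/n$,*
$$\Delta_{N,0}(h)\le\max\{s\,\Delta_{n,q}(h),\ \rho^s\}.$$

*Proof.* We have $H_{N,h}=H_{n,h}^s$ and $F_X^N=F^s$. On the set $\{F\ge q\}$ these functions differ by at most $s\Delta_{n,q}(h)$. This settles $q=0$.

For $q>0$ let $y_q=F^{-1}(q)$. The definition of $S_h$ gives $S_h(y_q)\ge\psi(0)\mathbb P(X\ge y_q)$. By (3),
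$$H_{n,h}(y_q)\le\big(F(y_q-)+1/n\big)^{\psi(0)}\le\rho .$$
For $y<y_q$, both $H_{n,h}(y)$ and $F(y)$ therefore lie in $[0,\rho]$, and their $s$-th powers differ by at most $\rho^s$. ∎

**Lemma C.2.** *Let $K$ be light, $F_X\in D(G_0)$ and $h_n/a_n\to\lambda\in(0,\lambda^*)$. Then $H_{n,h_n}(b_n+a_nx)\to G_0(x)^{\theta(\lambda)}$ uniformly in $x$.*

*Proof.* Write $\lambda_n=h_n/a_n$. By monotonicity it suffices to show, for each $x$, that
$$nS_{h_n}(b_n+a_nx)=\int z_n(x-\lambda_nu)\,\nu(du)\to\theta(\lambda)e^{-x}<\infty.$$
The integrand converges to $e^{-x+\lambda u}$ and is uniformly bounded on every half-line $u\le A$. This suffices if $K$ is right-bounded.

Otherwise choose $\lambda<\mu'<\mu<\lambda^*$ and set $r=\mu'/\mu$. For $u\ge u_0$, log-concavity gives
$$\bar K(ru)\ge\bar K(ru+(1-r)u_0)\ge\bar K(u)^r\bar K(u_0)^{1-r}.$$
Using (2) with $v=ru$, we obtain for large $n$
$$z_n(-\mu'u)\le C\bar K(u)^{-r}\qquad(u\ge u_0).\tag{8}$$
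The right side is integrable, since $\int\bar K^{-r}dK=1/(1-r)$. For large $u$ and $n$ we have $x-\lambda_nu\ge-\mu'u$, so dominated convergence applies. ∎

### C.2 The equivalence

**(c) implies (b).** For $0<\lambda<\lambda_K$, Lemma C.2 gives
$$\Delta_{n,0}(\lambda a_n)\to\sup_x|G_0(x)^{\theta(\lambda)}-G_0(x)|.$$
This limit tends to zero as $\lambda\uparrow\lambda_K$. So $\inf_h\Delta_{n,0}(h)\to0$, and Theorem 2.1 gives (b).

**(b) implies (a).** This is immediate.

**(a) implies (c).** By Theorem 2.1, $\Delta_{n,q}(\hat h)\to0$ in probability, so $\inf_h\Delta_{n,q}(h)\to0$. For a fixed integer $j$, Lemma C.1 with $n=\lfloor N/j\rfloor$ gives $\limsup_N\inf_h\Delta_{N,0}(h)\le\rho^j$. Since $j$ is arbitrary, there are deterministic $h_n$ with $\Delta_{n,0}(h_n)\to0$.

Theorem 2.2 provides constants $b_n'$ with $F_X^n(b_n'+h_nx/\lambda_K)\to G_0(x)$. Thus $F_X\in D(G_0)$. For any normalizing constants we have $h_n/a_n\to\lambda_K$ and $nS_{h_n}(b_n)\to1$. If $\mu<\lambda_K$ and $n$ is large, then (1) gives for all $v\ge0$
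$$z_n(-\mu v)\bar K(v)\le e\,n\bar F_X(b_n-h_nv)\,\psi(v)\le e\,nS_{h_n}(b_n).$$
Hence $\lambda^*\ge\lambda_K$.

### C.3 The additional statements

**(i)** We know that $F_X\in D(G_0)$. Suppose that $n_k\to\infty$ and $\Delta_{n_k,q}(h_k)\to0$. For each fixed integer $s\ge1$ we have $a_{sn}/a_n\to1$, because $G_0^s$ is a shift of $G_0$. So we can choose integers $s_k\to\infty$ slowly enough that
$$s_k\Delta_{n_k,q}(h_k)\to0\qquad\text{and}\qquad a_{s_kn_k}/a_{n_k}\to1.$$
Lemma C.1 gives $\Delta_{s_kn_k,0}(h_k)\to0$. Theorem 2.2 and convergence of types then give $h_k/a_{n_k}\to\lambda_K$.

It follows that, for every $\varepsilon>0$,
$$\liminf_n\ \inf\{\Delta_{n,q}(h):|h/a_n-\lambda_K|>\varepsilon\}>0.$$
Since $\Delta_{n,q}(\hat h)\to0$ in probability, (i) follows.

**(ii)** By Lemma C.2, $\Delta_{n,0}(h_n)\to0$ for every deterministic sequence with $h_n/a_n\to\lambda_K$. Choose $\varepsilon_n\to0$ with $\mathbb P(|\hat h/a_n-\lambda_K|>\varepsilon_n)\to0$. The supremum of $\Delta_{n,0}(h)$ over $|h/a_n-\lambda_K|\le\varepsilon_n$ tends to zero, and Theorem 2.1 applies.

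**(iii)** By convergence of types, $G_\gamma$ has a positive uniform distance $d_\gamma$ from the location-scale family of $G_0$. Take $\delta=\delta(K,d_\gamma/2)$ from Theorem 2.2. Then $\Delta_{N,0}(h)>\delta$ for all $h$ once $N$ is large. Choose an integer $s\ge1$ with $\rho^s\le\delta$. Lemma C.1 gives $\inf_h\Delta_{n,q}(h)\ge\delta/s$ for large $n$. Theorem 2.1 yields the claim with $c=\delta/(2s)$. ∎

## Appendix D. Proof of Theorem 2.4

Since $F_X^{-1}(q)\le F^{-1}(q)$, it suffices to prove the lower bound on $[F^{-1}(q),\infty)$ and the upper bound on $[F_X^{-1}(q),\infty)$.

### D.1 The lower bound

Fix $q'\in(q,1)$ and $\eta>0$. Since $F(b_n+a_n\,\cdot)\to G_\gamma$ uniformly, there is $\ell>0$ such that, for large $n$, $F$ increases by less than $\min(\eta/2,q'-q)$ on every interval of length $\ell a_n$.

Suppose that $|\hat F_{\hat h}(y)-F(y)|>\eta$ at a point with $F(y)\ge q'$. By monotonicity, the error exceeds $\eta/2$ on $[y,y+\ell a_n]$ or on $[y-\ell a_n,y]$. Both intervals lie in $\{F\ge q\}$. Hence
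$$\mathrm{MISE}_q(\hat h)\ge\tfrac14\,\ell\eta^2a_n\,\mathbb P\big(\|\hat F_{\hat h}-F\|_{q'}>\eta\big).$$
With Theorem 2.3(iii), this proves (ii). With Theorem 2.3(i), it shows that $\mathrm{MISE}_q(h_n)=o(a_n)$ forces $h_n\sim\lambda_Ka_n$.

### D.2 The upper bound

It remains to show that the infimum in (i) is $o(a_n)$. We use a consequence of Pickands' moment convergence theorem [13]: if a distribution in $D(G_0)$ is bounded below, its normalized maxima have bounded second moments.

Fix $0<\lambda<\lambda_K$, let $h=\lambda a_n$ and write $y=b_n+a_nx$. We claim that for large $n$,
$$\mathbb E\big(\hat F_h(y)-F(y)\big)^2\le\frac{C}{1+x^2}\qquad\text{whenever }y\ge F_X^{-1}(q).\tag{9}$$
Only large $|x|$ needs attention.

For negative $x$, we bound the square by $\hat F_h+F$. By A.1 and (1), both $\mathbb E\hat F_h(y)$ and $F(y)$ are at most $(1-\psi(0)\bar F_X(y))^n$. Consider the CDF that equals $1-\psi(0)\bar F_X$ on $[F_X^{-1}(q),\infty)$ and vanishes below. It lies in $D(G_0)$, with constants $a_n$ and $b_n+a_n\log\psi(0)$. Pickands' theorem and Chebyshev's inequality give (9).

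For positive $x$, the same two results applied to $\max(X,F_X^{-1}(q))$ give $1-F(y)\le C/x^2$. Since $1-F(y)\ge1-e^{-z_n(x)}$ and $z_n(x)\le z_n(0)$ is bounded, we also have $z_n(x)\le C/x^2$. By Bernoulli's inequality,
$$\mathbb E\big(1-\hat F_h(y)\big)\le\int z_n(x-\lambda u)\,dK(u)\le z_n(x/2)+\int_{x/(2\lambda)}^\infty z_n(-\lambda u)\,dK(u).$$
For large $x$, the last integral vanishes if $K$ is right-bounded. Otherwise (8) bounds it by $C\bar K(x/(2\lambda))^{1-r}$, which decays at least exponentially. Bounding the square by $(1-\hat F_h)+(1-F)$ proves (9).

The variance of $\hat F_h(y)$ is at most $1/m$. Theorem 2.1, Lemma C.2 and dominated convergence now give
$$\limsup_n\frac{\mathrm{MISE}_q(\lambda a_n)}{a_n}\le\int_{\mathbb R}\big(G_0^{\theta(\lambda)}-G_0\big)^2dx .$$
The right side tends to zero as $\lambda\uparrow\lambda_K$. ∎

## Appendix E. Proofs of Theorems 3.2 and 3.3

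Let $W$ have the distribution $\nu/p$ and be independent of $X$. Then $S_h(y)=p\,\mathbb P(X+hW>y)$. We write $\alpha=1/|\gamma|$.

### E.1 A lemma on sums

For $\gamma>0$, a CDF $G$ lies in $D(G_\gamma)$ if and only if $n\bar G(c_nx)\to x^{-\alpha}$ for all $x>0$ and some $c_n>0$ [8, Section 1.2]. Choose such constants for $F_X$, and note that $c_n\to\infty$. The next lemma follows the classical argument for convolution tails [6, Section VIII.8].

**Lemma E.1.** *Let $V_n$ be independent of $X$, with $V_n/c_n\to0$ in probability. Then the following are equivalent:*
$$np\,\mathbb P(X+V_n>c_nx)\to x^{-\alpha}\quad\text{for all }x>0,\tag{10}$$
$$np\,\mathbb P(V_n>c_nx)\to e^{-1}x^{-\alpha}\quad\text{for all }x>0.\tag{11}$$

*Proof.* Let $\chi_n(x)=n\mathbb P(V_n>c_nx)$ and $0<\varepsilon<x$. A sum of two terms exceeds $x$ if one term exceeds $x+\varepsilon$ and the other has modulus less than $\varepsilon$. If the sum exceeds $x$, then one term exceeds $x-\varepsilon$ or both exceed $\varepsilon$. Applied to $X/c_n$ and $V_n/c_n$, this gives
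$$(1-o(1))\big[(x+\varepsilon)^{-\alpha}+\chi_n(x+\varepsilon)\big]\le n\mathbb P(X+V_n>c_nx)\le(x-\varepsilon)^{-\alpha}+\chi_n(x-\varepsilon)+o(1).$$
Since $x$ and $\varepsilon$ are arbitrary and $1-p=e^{-1}$, both implications follow. ∎

### E.2 Proof of Theorem 3.2

By Theorem 2.1, a consistent selector exists if and only if $\Delta_{n,0}(h_n)\to0$ for some deterministic $h_n$. This is equivalent to (10) with $V_n=h_nW$.

Each of (10) and (11) forces $h_n/c_n\to0$. Otherwise, since $\mathbb P(W>0)>0$, the probability in question would stay away from zero along a subsequence for small $x$. So Lemma E.1 applies in both directions.

Condition (11) reads $n\psi(c_nx/h_n)\to e^{-1}x^{-\alpha}$. As $\psi=1-e^{-\bar K}$, this is equivalent to $n\bar K(c_nx/h_n)\to e^{-1}x^{-\alpha}$. Such a sequence $h_n$ exists exactly when $K\in D(G_\gamma)$. ∎

### E.3 Proof of Theorem 3.3(i)

Let $B=c\max(X',1)$, where $X'$ is a copy of $X$ independent of $(X,W)$. Choose $c>0$ such that $p\,c^\alpha\,\mathbb EW_+^\alpha=e^{-1}$. Since $K$ is light, $W_+$ has all moments.

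Breiman's lemma [4] states that multiplying a non-negative variable whose tail is regularly varying with index $-\alpha$ by an independent non-negative factor with a finite moment of order above $\alpha$ multiplies the tail asymptotically by the $\alpha$-th moment of the factor. Thus $V_n=BW$ satisfies (11), and hence (10).

Draw the entries $h_{ij}$ as independent copies of $B$, independently of the data. The blocks remain i.i.d. As in A.1, the mean of $\hat F_h(c_nx)$ over data and bandwidths is
$$\big(1-p\,\mathbb P(X+BW>c_nx)\big)^n+O(1/n)\to e^{-x^{-\alpha}}\qquad(x>0).$$
Its variance is at most $1/m$. By monotonicity, $\|\hat F_h-F\|_0\to0$ in probability, and therefore in mean. For each $n$, some realization of the matrix has conditional expected error no larger than this mean. ∎

### E.4 Proof of Theorem 3.3(ii)

The right endpoint $x^*$ of $F_X$ is finite, and $g(t)=\bar F_X(x^*-t)$ is regularly varying at $0+$ with index $\alpha$ [8, Theorem 1.2.1]. Choose $c_n$ with $ng(c_nt)\to t^\alpha$ for $t>0$. Fix $\varepsilon>0$ with $p(1+\varepsilon)^\alpha<1$.

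By regular variation and $g\le1$, there is $C\ge1$ with $g((1+1/\varepsilon)v)\le Cg(v)$ for all $v>0$. Distinguishing the cases $v\le\varepsilon s$ and $v>\varepsilon s$, we get
$$g(s+v)\le g((1+\varepsilon)s)+Cg(v)\qquad(s>0,\ v\in\mathbb R).$$
We set $v=hu$ and integrate with respect to $\nu$. For every kernel and every $h>0$,
$$S_h(x^*-s)\le p\,g((1+\varepsilon)s)+C\,S_h(x^*).\tag{12}$$

Let $M_i(y)=\prod_j(1-S_{h_{ij}}(y))$ and $\sigma_i=\sum_jS_{h_{ij}}(x^*)$. As in A.1,
$$0\le\frac1m\sum_iM_i(y)-\mathbb E\hat F_h(y)\le\frac1n .$$
Put $\xi=1-p\,g((1+\varepsilon)s)$. If $x_j\in[0,1]$ and $x_j\ge\xi-d_j$ with $d_j\ge0$, then $\prod_jx_j\ge\xi^n-\min(1,\sum_jd_j)$. Also $1-M_i(x^*)\ge1-e^{-\sigma_i}\ge\frac12\min(1,\sigma_i)$. So (12) gives
$$M_i(x^*-s)\ge\xi^n-\min(1,C\sigma_i)\ge\xi^n-2C\big(1-M_i(x^*)\big).$$

Fix $t>0$ with $e^{-t^\alpha}>q$ and take $s=c_nt$. For large $n$, both $x^*-s$ and $x^*$ lie in $\{F\ge q\}$. Averaging over $i$ and using $F(x^*)=1$, we obtain
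$$(1+2C)\,\mathbb E\|\hat F_h-F\|_q\ge\xi^n-F(x^*-c_nt)-\frac1n .$$
The right side does not depend on $m$, $K$ or the matrix. It converges to $e^{-p(1+\varepsilon)^\alpha t^\alpha}-e^{-t^\alpha}>0$. ∎

## Acronyms

- **CDF** cumulative distribution function
- **DDEVD** data driven extreme value distribution
- **MISE** mean integrated squared error
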